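# The Cost of Many Arms for Discounted Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted Thompson sampling (DS-TS) with Gaussian priors performs well with many arms when all Bernoulli means are redrawn uniformly at each breakpoint. Its original regret bound, however, grows linearly in the number of arms $K$. We determine the true dependence on $K$. With $T$ rounds and $B$ phases of comparable random lengths, optimally tuned DS-TS has regret $\tilde\Theta(K^{1/4}\sqrt{TB})$ whenever $K\ge\log^{10}T$ and $KB^2\le T^{2/3}/\log^8T$. The upper bound is polynomially smaller than the minimax rate $\sqrt{KTB}$. The lower bound holds for every discount factor and variance cap admitted in the original analysis. Deterministic scores built from the same statistics do polynomially better. Discounted UCB has regret $\tilde O(K^{1/6}\sqrt{TB})$ for up to about $(T/B)^{3/5}$ arms. A discounted multiplicative index has regret $\tilde O(\sqrt{TB})$, which is optimal among all policies when $K\ge 8\sqrt{T/B}$.

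## 1. Introduction

In a non-stationary multi-armed bandit, a learner repeatedly selects one of $K$ arms and observes only that arm's reward, while the reward distributions change at unknown times. A simple way to follow the changes is to discount old observations. This requires two numbers per arm and no change detector.

Qi, Wang and Zhu (2023) combine discounting with Gaussian Thompson sampling and a cap on the sampling variance. With $B$ phases and smallest gap $\Delta_T$, their analysis gives regret $\tilde O(K\sqrt{TB}/\Delta_T^2)$. In their experiments all means are redrawn from $U(0,1)$ at each breakpoint, and DS-TS deteriorates much more slowly with $K$ than discounted UCB (DS-UCB). They interpret this as an advantage of sampling over deterministic padding. This raises two questions. How far can the factor $K$ be reduced in this environment? Does sampling really scale better than padding?

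In this paper we answer both questions, for a version of their environment in which the breakpoint positions are also random. The factor $K$ can be reduced to $K^{1/4}$, with no dependence on $\Delta_T$, and no admissible tuning reduces it further. Padding achieves $K^{1/6}$, so asymptotically the ordering seen in the experiments is reversed. A third discounted score removes the dependence on $K$ altogether.

| Algorithm | Regret | $B$ fixed, $K=8\sqrt T$ |
|---|---|---|
| Minimax guarantee for general environments | $\tilde O(K^{1/2}\sqrt{TB})$ | $\tilde O(T^{3/4})$ |
| DS-TS, best tuning | $\tilde\Theta(K^{1/4}\sqrt{TB})$ | $\tilde\Theta(T^{5/8})$ |
| DS-UCB | $\tilde O(K^{1/6}\sqrt{TB})$ | $\tilde O(T^{7/12})$ |
| DS-MUL (Section 4) | $\tilde O(\sqrt{TB})$ | $\tilde\Theta(T^{1/2})$ |

## 2. Related Work

Many algorithms forget the past passively. DS-UCB is due to Kocsis and Szepesvári (2006) and was analyzed by Garivier and Moulines (2011). Raj and Kalyani (2017) study discounted Thompson sampling with Beta priors. Qi, Wang and Zhu (2023) and Qi, Guo and Zhu (2025) give regret bounds for discounted Thompson sampling, and Trovò et al. (2020) and Fiandri et al. (2024) treat sliding windows. These analyses charge each breakpoint at least one full memory length. Our upper bounds charge only a polynomially small fraction of it.

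For general environments, the rate $\tilde O(\sqrt{KTB})$ is attained by Auer et al. (2002, 2019). Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) count fewer changes but keep the factor $\sqrt K$. The closest algorithm-specific lower bound is that of Mendelson and Tadmor (2025), who show that sliding-window UCB has worst-case regret of order at least $\min\{T,(K\log T)^{1/3}T^{2/3}\}$. Like them, we balance a cost of forgetting against a cost of inertia. Their instances are designed against the algorithm. Ours are random, and our argument must distinguish sampling from padding.

Other works exploit the structure present in our environment. Simultaneous changes of all arms are considered by Mellor and Shapiro (2013), and Komiyama et al. (2024) show that change detection then needs no forced exploration. Stationary bandits with many uniformly drawn means are studied by Berry et al. (1997) and Bayati et al. (2020). We borrow from the latter the subsampling of arms and the averaging of gap-dependent bounds. For infinitely many such arms, Suk and Kim (2025) obtain $\tilde O(\sqrt{TB})$ by testing and restarting. That rate is therefore not new; our point is that discounting attains it without tests or restarts.

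## 3. Problem Formulation

There are $K$ arms and $T=B\ell$ rounds, where $2\le K\le T$, $B\ge2$, and $\ell$ is a multiple of $4$. In round $t$ the learner plays $i_t$ and observes $X_t(i_t)$. Given the means, the rewards $X_t(i)\sim\mathrm{Bernoulli}(\mu_t(i))$ are independent. We call $g_t(i)=1-\mu_t(i)$ the *loss* of arm $i$, and write $\mathcal F_{t-1}$ for the history before round $t$.

**Uniformly Redrawn Means.** Let $b_0=1$. For $1\le k<B$, the breakpoint $b_k$ is uniform on
$$\mathcal B_k=\{k\ell+1,\dots,k\ell+\ell/4\}.$$
At each breakpoint all $K$ means are drawn from $U(0,1)$, and they remain fixed until the next one. All these draws are independent. Every phase lasts at least $3\ell/4$ rounds. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_t(i)-\mu_t(i_t)\Big),$$
where the expectation includes the environment.

**Conventions.** We write $L=\log T$ and assume that $T$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\tilde O,\tilde\Theta$ hide powers of $L$ only. Intervals of rounds are intersected with $[1,T]$, and $\bar\Phi$ is the standard Gaussian tail.

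## 4. Discounted Algorithms

Fix $\gamma\in[1/2,1)$ and put $H=1/(1-\gamma)$ and $D=\lceil HL\rceil$. With weights $w_{s,t}(i)=\gamma^{t-1-s}\mathbf 1\{i_s=i\}$, the discounted numbers of plays and failures are
$$N_t(i)=\sum_{s<t}w_{s,t}(i),\qquad F_t(i)=\sum_{s<t}w_{s,t}(i)\,(1-X_s(i)).$$
Let $\hat g_t(i)=F_t(i)/N_t(i)$, with $\hat g_t(i)=1$ if $N_t(i)=0$, and let $\hat\mu_t(i)=1-\hat g_t(i)$. Each algorithm plays an arm with the largest score $\theta_t(i)$. We call $\max_i\theta_t(i)$ the *level* of round $t$.

**DS-TS.** With independent standard Gaussians $Z_t(i)$,
$$\theta_t(i)=\hat\mu_t(i)+\tau_t(i)Z_t(i),\qquad \tau_t(i)=\min\{N_t(i)^{-1/2},\tau_{\max}\}.$$
As in Qi, Wang and Zhu (2023), we always assume $\tau_{\max}\ge 1/(12\sqrt2)$. In particular $1/\tau_{\max}<17$.

**DS-UCB.** We use the fixed-horizon form, with $\log T$ in the padding:
$$\theta_t(i)=\hat\mu_t(i)+5\sqrt{L/N_t(i)}.$$
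The score is $+\infty$ if $N_t(i)=0$.

**DS-MUL.** Optimism is applied multiplicatively to the estimated loss:
$$\theta_t(i)=1-\hat g_t(i)\exp\big(-L^3/\sqrt{F_t(i)}\big).$$
The score is $1$ if $F_t(i)=0$. It imitates the behavior of KL-UCB (Garivier and Cappé, 2011) near mean $1$.

## 5. Our Results

### 5.1 Upper Bounds

**Theorem 1.** *If $D\le\ell/4$, then*
$$R_T\le C\cdot\begin{cases}L^3KT/H+LBH\,K^{-1/2}&\text{for DS-TS},\\ L^3KT/H+LBH\,K^{-2/3}&\text{for DS-UCB},\\ L^8KT/H+L^2BH\,K^{-1}&\text{for DS-MUL}.\end{cases}$$

**Corollary 1.**

1. *If $K\le\ell^{2/3}/L^3$, DS-TS with $H=LK^{3/4}\sqrt\ell$ has $R_T\le CL^2K^{1/4}\sqrt{TB}$.*
2. *If $K\le\ell^{3/5}/L^3$, DS-UCB with $H=LK^{5/6}\sqrt\ell$ has $R_T\le CL^2K^{1/6}\sqrt{TB}$.*
3. *For every $K$, DS-MUL run on $K'=\min\{K,\,2\vee\lfloor\sqrt\ell/L^5\rfloor\}$ fixed arms with $H=L^3K'\sqrt\ell$ has $R_T\le CL^5\sqrt{TB}$.*

These follow by substitution. In part 3, discarding arms costs at most $T/(K'+1)\le L^5\sqrt{TB}$, and the claim is trivial if $\sqrt\ell<2L^5$.

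**Remark 1.** The proofs use only that phases last at least $3\ell/4$ rounds. They therefore also cover the equally spaced breakpoints of Qi, Wang and Zhu (2023).

### 5.2 Lower Bounds

**Theorem 2.** *Let $L^{10}\le K\le\ell^{2/3}/L^8$. For every $\gamma\in[1/2,1)$ and $\tau_{\max}\ge1/(12\sqrt2)$, DS-TS satisfies*
$$R_T\ge\begin{cases}cL^{-2}K^{1/4}\sqrt{TB}&\text{if }D\le\ell/4,\\ cL^{-4}\,\ell/\sqrt K&\text{if }D>\ell/4.\end{cases}$$

**Corollary 2.** *If $K\ge L^{10}$ and $KB^2\le T^{2/3}/L^8$, then DS-TS satisfies*
$$cL^{-2}K^{1/4}\sqrt{TB}\ \le\ \inf_{\gamma,\tau_{\max}}R_T\ \le\ CL^2K^{1/4}\sqrt{TB}.$$

Indeed, the second hypothesis says that $K^{3/4}\le\sqrt\ell/(BL^6)$. It implies both $K\le\ell^{2/3}/L^8$ and $\ell/\sqrt K\ge L^6K^{1/4}\sqrt{TB}$.

If in addition $K\le\ell^{3/5}/L^3$, every admissible tuning of DS-TS is worse than tuned DS-UCB by a factor of at least $cK^{1/12}/L^4$.

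**Remark 2.** For $K\ge8\sqrt\ell$, every policy has $R_T\ge\sqrt{TB}/8$. This is the classical many-armed lower bound (Berry et al., 1997), applied to each phase. Suppose that a policy tries $m$ distinct arms in a phase, in expectation. Their first plays have expected loss $m/2$, and the probability of trying any arm with loss below $\ell^{-1/2}$ is at most $m/\sqrt\ell$. Whether or not $m\ge\sqrt\ell/2$, the phase therefore has expected loss at least $\sqrt\ell/4$. The best arms have total expected loss $T/(K+1)\le\sqrt{TB}/8$.

## 6. Proofs of Upper Bounds

**Proof outline.** Forgetting costs about $K$ every $H$ rounds. After a breakpoint, the level sinks until it reaches an arm that is good under the new means, and lowering it by $x$ costs about $Hx$. Suppose that this brings $\nu(x)$ arms into contention. Each has new loss at most $x$ with probability $x$, so the descent stops when $x\nu(x)\approx1$. Roughly, $\nu(x)$ is $Kx$ for DS-TS, at least $K\sqrt x$ for DS-UCB, and $K$ for DS-MUL. Balancing $KT/H$ against $BHx$ gives the three rates.

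We first give definitions and lemmas that are also used for the lower bounds. Lemmas 1–5 hold conditionally on the environment and are proved in Appendix B.

**Definition 1 (Blocks).** A *block* is an interval $J$ of at most $\lceil H/4\rceil$ rounds. Its extension is $J^+=[\min J-D,\max J]$.

Two properties of the weights are used throughout.

- **(P1)** If $s\le t$ lie in one block, then $\gamma^{t-s}\ge3/4$. Hence $N_t(i)\ge\frac34(r-1)$ at the $r$-th play of arm $i$ in a block.
- **(P2)** Since $\gamma^D\le1/T$, the rounds before $t-D$ have total weight at most $1$ at time $t$.

Let $\Lambda_t(i)=\sum_{s<t}w_{s,t}(i)g_s(i)$ and $\bar N_t=\sum_iN_t(i)=H(1-\gamma^{t-1})$.

**Lemma 1.** *There is an event $G$ with $\mathbb P(G^c)\le T^{-3}$ on which, for all arms $i$ and all $a,t,m\in\{1,\dots,T\}$,*
$$|F_t(i)-\Lambda_t(i)|\le3\sqrt{L(N_t(i)\vee1)},\qquad |Z_t(i)|\le4\sqrt L,\tag{1}$$
$$\sum_{a\le s<t}w_{s,t}(i)(1-X_s(i))\le\Big(1+\frac1m\Big)\sum_{a\le s<t}w_{s,t}(i)g_s(i)+8mL,\tag{2}$$
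$$\Big|\sum_j(F_t(j)-\Lambda_t(j))\Big|+\Big|\sum_jN_t(j)\tau_t(j)Z_t(j)\Big|\le8\sqrt{L\bar N_t}.\tag{3}$$

Put $A=25L$ for DS-TS and DS-UCB, and $A=L^6$ for DS-MUL. On $G$, all three scores satisfy $\theta_t(i)\le\hat\mu_t(i)+\sqrt{A/N_t(i)}$. For DS-MUL this follows from $1-e^{-y}\le y$. Together with (1), it gives, for every real $v$,
$$\theta_t(i)\ge v\quad\Longrightarrow\quad\sum_{s<t}w_{s,t}(i)\,(v-\mu_s(i))\le2\sqrt{A(N_t(i)\vee1)}.\tag{4}$$

The next lemma says that rounds with a high level are cheap in total, even if the estimates are stale.

**Lemma 2.** *Let $J$ be a block, $u\in[0,1]$ and $\epsilon>0$. Suppose that $\mu_s(i)\le u-\Delta_i$ on $J^+$ for every $i$, where $\Delta_i\ge0$. Put*
$$\rho_i=\sum_{t\in J}\mathbf 1\{i_t=i,\ \theta_t(i)\ge u-\epsilon\}\,(u-\mu_t(i)).$$
*On $G$, we have $\rho_i\le CA/\Delta_i$ whenever $\Delta_i\ge2\epsilon$, and*
$$\sum_i\rho_i\le CH\epsilon+CA\sum_i\frac1{\Delta_i\vee\epsilon}.$$

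The remaining three lemmas keep the level high.

**Lemma 3.** *Consider DS-TS and a block $J$. Suppose that some arm $j$ has $\mu_s(j)\ge v$ throughout $J^+$. For $\delta\in(0,1]$, the expected number of rounds in $J$ with level below $v-\delta$ is at most $CL^2/\delta^2$.*

**Lemma 4.** *Suppose that $g_s(j)\le g$ on $[t-D,t)$, where $g\ge0$. On $G$, DS-UCB and DS-MUL satisfy $\theta_t(j)\ge1-(g\vee T^{-1})$. DS-UCB also satisfies $\theta_t(j)\ge1$ if $g^2N_t(j)\le L$.*

**Lemma 5.** *Let $D\le\ell/4$, and let $b>1$ be a breakpoint with old losses $g_i$ and new losses $g_i'$. Put $g_*=T^{-1}\vee\min_ig_i$. On $G$, the level is at least $1-\epsilon$ from round $b-D$ to the end of the new phase, where*
$$\epsilon=12\Big(g_*\vee\min_j(g_j^2\vee g_j')\Big)\ \text{ for DS-UCB},\qquad \epsilon=4g_*+4L\min_jg_j'\ \text{ for DS-MUL}.$$

### 6.1 Proof of Theorem 1

Partition the horizon into at most $5T/H$ blocks, all but the last of full length. Each $J^+$ meets at most two phases, and at most $CBL$ of them meet two.

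**Step 1.** Suppose that $J^+$ lies in one phase, with best mean $u$ and gaps $\Delta_i$. Split the plays of a suboptimal arm $i$ according to whether the level is at least $u-\Delta_i/2$.

By Lemma 2, there are at most $CA/\Delta_i^2$ plays of the first kind on $G$. For DS-TS, Lemma 3 bounds the plays of the second kind. For the other algorithms, Lemma 4 excludes them on $G$ when $\Delta_i\ge2/T$. Hence, given the environment,
$$\mathbb E\,\#\{t\in J:i_t=i\}\le CAL/\Delta_i^2.\tag{5}$$
This also holds, trivially, when $\Delta_i<2/T$. Such arms cost at most $2$ in total. By Fact 2 in Appendix A, the expected regret in $J$ is at most
$$2+CALK\int_{2/T}^1\frac{dy}y\le CAL^2K.$$

**Step 2.** Suppose that $J^+$ meets two phases, with losses $g_i$ and $g_i'$. For DS-UCB and DS-MUL take $\epsilon$ from Lemma 5. For DS-TS take
$$\epsilon=\min_j(g_j\vee g_j')+K^{-1/2}.$$
By Lemma 5, or by Lemma 3 with $\delta=K^{-1/2}$, the expected number of rounds in $J$ with level below $1-\epsilon$ is at most $CL^2K$.

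For the other rounds, bound the regret by the loss and apply Lemma 2 with $u=1$ and $\Delta_i=g_i\wedge g_i'$. Each $\Delta_i$ has density at most $2$, and $\epsilon\ge1/T$. So the expected regret in $J$ is at most $CH\,\mathbb E\epsilon+CAL^2K$.

**Step 3.** We have $\mathbb P(g_j\vee g_j'\le y)=y^2$ and $\mathbb P(g_j^2\vee g_j'\le y)=y^{3/2}$. Also, for $p\ge1$,
$$\int_0^1(1-y^p)^K\,dy\le\int_0^\infty e^{-Ky^p}dy\le K^{-1/p}.$$
Thus $\mathbb E\epsilon$ is at most $CK^{-1/2}$, $CK^{-2/3}$ and $CL/K$ for the three algorithms, respectively. Summing over blocks gives
$$R_T\le CAL^2KT/H+CBLH\,\mathbb E\epsilon,$$
which is the theorem. ∎

## 7. Proofs of Lower Bounds

Throughout this section the algorithm is DS-TS and $L^{10}\le K\le\ell^{2/3}/L^8$.

**Proof outline.** A short memory forces repeated exploration (Lemma 6). For a long memory, suppose that little is lost around a breakpoint. Then the level stays near $1$. An arm with small discounted count has a wide sampling distribution, so its chance of reaching this level is comparable to what it was before the breakpoint. Consequently, fewer than about $\sqrt K$ arms come into contention, and typically none of them is good under the new means. These arms cannot absorb all the following rounds while keeping their scores high (Lemma 7).

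**Lemma 6.** *If $D\le\ell/4$, then $R_T\ge cT\min\{K/D,\,K^{-1/4}\}$.*

**Lemma 7.** *Put*
$$h=H\wedge\ell,\qquad x=K^{-1/2}L^{-3},\qquad n=\lceil hxL^2\rceil,$$
*and suppose that $h\ge K^{3/2}L^7$. Let $b=b_k$ with $k\ge1$, where either $D\le\ell/4$ or $k=1$. Then the expected regret in $W=[b-D,b+n)$ is at least $hx/2$.*

Lemma 6 is proved in Appendix B, and Lemma 7 in Section 7.2.

### 7.1 Proof of Theorem 2

Let $H_0=LK^{3/4}\sqrt\ell$. The assumption on $K$ gives $K^{3/2}L^7\le H_0\le\ell/L^5$.

If $H\le H_0$, then $D\le2LH_0\le\ell/4$. Lemma 6 gives
$$R_T\ge cTL^{-2}K^{1/4}\ell^{-1/2}=cL^{-2}K^{1/4}\sqrt{TB}.$$

If $H>H_0$ and $D\le\ell/4$, the windows of Lemma 7 for $k=1,\dots,B-1$ are disjoint. Hence
$$R_T\ge(B-1)H_0x/2\ge cL^{-2}K^{1/4}\sqrt{TB}.$$

If $D>\ell/4$, then $h\ge\ell/(8L)\ge H_0$. Lemma 7 with $k=1$ gives $R_T\ge cL^{-4}\ell/\sqrt K$. ∎

### 7.2 Proof of Lemma 7

The hypotheses imply
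$$hx\ge KL^4,\quad hx^2\ge\sqrt K\,L,\quad Kx\ge1,\quad L/K\le x/L,\quad n\le2hxL^2\le h/L.\tag{6}$$
In particular, $I=[b,b+n)$ is a block inside the new phase. Moreover, $[b-2D,b)$ lies in the old phase, $|W|\le3hL$, and $h/2\le\bar N_t\le2h$ for $t\in I$.

Let $g_i$ and $g_i'$ be the old and new losses, and let $\Delta_i$ be the old gaps. Let $\mathcal H$ be generated by $b$ and by the environment and history before round $b$. The vector $g'$ is independent of $\mathcal H$.

Let $Y=\sum_{t\in W}g_t(i_t)$. We show in five steps that
$$\mathbb P(Y\le hx)\le C/L.\tag{7}$$
This proves the lemma, because the best arms have expected loss at most $3hL\cdot2/K\le6hx/L$ in $W$.

**Step 1 (A small loss keeps the level high).** Let $V$ be the event that the level is at least $1-3x$ throughout $I$. The level is at least the $N_t$-weighted average of the scores. For $t\in I$, (P2) gives $\sum_i\Lambda_t(i)\le Y+1$. So on $G\cap\{Y\le hx\}$, (3) and (6) yield
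$$\max_i\theta_t(i)\ge1-\frac{hx+1}{\bar N_t}-8\sqrt{L/\bar N_t}\ge1-3x.$$
Therefore $G\cap\{Y\le hx\}\subseteq V$.

**Step 2 (Few arms have large counts).** Split $[b-D,b)$ into blocks, working backwards from $b$. At time $b$, rounds in block number $r=0,1,\dots$ have weight at most $e^{-r/4}$. By (5) and (P2), every arm that is suboptimal in the old phase satisfies $\mathbb EN_b(i)\le CL^2/\Delta_i^2$, given the environment.

Call arm $i$ *heavy* if $N_b(i)>1/(x^2L)$, and *light* otherwise. Markov's inequality, Jensen's inequality and Fact 2 give
$$\mathbb E\,\#\{\text{heavy arms}\}\le1+K\int_0^1\Big(1\wedge\frac{CL^3x^2}{y^2}\Big)dy\le CKxL^{3/2},\tag{8}$$
$$\mathbb E\sum_i\sqrt{N_b(i)}\le\sqrt{2h}+K\int_0^1\Big(\sqrt T\wedge\frac{CL}y\Big)dy\le\sqrt{2h}+CKL^2.\tag{9}$$

**Step 3 (Sampling rates at the breakpoint are small).** Let $\pi_s(i)=\mathbb P(\theta_s(i)>1+x\mid\mathcal F_{s-1})$. Call round $s$ *calm* if, given $\mathcal F_{s-1}$, its level exceeds $1+x$ with probability at most $1/L$. The scores are conditionally independent, so in a calm round
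$$\sum_i\pi_s(i)\le2/L,\qquad\mathbb P(i_s=i\mid\mathcal F_{s-1})\ge\pi_s(i)/2.\tag{10}$$
Let $\mathcal C\in\mathcal H$ be the event that round $b$ is calm.

Consider a reference run, with expectation $\mathbb E_0$, in which the old means persist throughout $\mathcal B_k$. The statistics at round $b$ have the same law as the statistics of the reference run at an independent uniform round of $\mathcal B_k$. The set $\mathcal B_k$ is a union of at most $2\ell/h$ blocks.

In the reference run, on $G$, (4) and (P2) show that $\theta_s(i)>1+x$ forces $N_s(i)\le CL/(g_i+x)^2$. By (P1), arm $i$ wins with such a score at most $CL/(g_i+x)^2$ times per block. Since $\mathbb E(g_i+x)^{-2}\le1/x$, Markov's inequality gives
$$\mathbb P(\mathcal C^c)\le\frac{4L}\ell\,\mathbb E_0\#\{s\in\mathcal B_k:\theta_s(i_s)>1+x\}\le\frac{CL^2K}{hx}+LT^{-3}\le\frac C{L^2}.\tag{11}$$

By (P1), the sum of $\mathbf 1\{i_s=i\}/(N_s(i)+1)$ over a block is at most $CL$. Hence (10) gives
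$$\mathbb E\Big[\mathbf 1_{\mathcal C}\sum_i\frac{\pi_b(i)}{N_b(i)+1}\Big]\le\frac8\ell\,\mathbb E_0\sum_i\sum_{s\in\mathcal B_k}\frac{\mathbf 1\{i_s=i\}}{N_s(i)+1}\le\frac{CKL}h.\tag{12}$$

**Step 4 (Light arms barely react).** For a light arm $i$, let $m_i=\lceil(N_b(i)+1)/L\rceil$. Say that $i$ is *asleep* at $t\in I$ if it has been played fewer than $m_i$ times in $[b,t)$. We claim that in this case
$$\mathbb P(\theta_t(i)\ge1-3x\mid\mathcal F_{t-1})\le C\pi_b(i)+T^{-8}.\tag{13}$$

Drop $i$ from the notation, and let $r<(N_b+1)/L$ be the number of plays in $[b,t)$. Either $r=0$ or $N_b\ge1$, so $r\le2N_b/L$. Also $\gamma^{t-b}\ge1-n/H\ge1-1/L$. Thus
$$(1-1/L)N_b\le N_t\le(1+2/L)N_b,\qquad F_t\ge(1-1/L)F_b.$$
It follows that $z_t=\hat g_t/\tau_t$ satisfies $z_t\ge(1-4/L)z_b$. Since the arm is light, both $x/\tau_t$ and $x/\tau_b$ are at most $2/\sqrt L$. Therefore
$$\mathbb P(\theta_t\ge1-3x\mid\mathcal F_{t-1})\le\bar\Phi\big((1-4/L)z_b-6/\sqrt L\big),\qquad\pi_b\ge\bar\Phi\big(z_b+2/\sqrt L\big).$$
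If $z_b\ge5\sqrt L$, the first bound is at most $\bar\Phi(4\sqrt L)\le T^{-8}$. Otherwise the two arguments of $\bar\Phi$ differ by at most $28/\sqrt L$. Between them, $|(\log\bar\Phi)'|\le6\sqrt L$ by Fact 1, so the two tails differ by a constant factor. This proves (13).

Let $Q_i$ count the rounds $t\in I$ in which $i$ is asleep and $\theta_t(i)\ge1-3x$. By (13),
$$\mathbb E[Q_i\mid\mathcal H,g']\le\beta_i:=n\,(C\pi_b(i)+T^{-8}).$$
Call an arm *active* if it is heavy, or if it is light and $Q_i\ge m_i$. Put $\alpha_i=1$ for heavy arms and $\alpha_i=\beta_i/m_i$ for light arms. Then $\alpha_i$ is $\mathcal H$-measurable and $\mathbb P(i\text{ active}\mid\mathcal H,g')\le\alpha_i$. From (6), (8), (10) and (12),
$$\mathbb E\Big[\mathbf 1_{\mathcal C}\sum_i\alpha_i\Big]\le CKxL^4,\qquad\mathbb E\Big[\mathbf 1_{\mathcal C}\sum_{i\text{ light}}Q_i\Big]\le\frac{Cn}L.\tag{14}$$

Let $E$ be the event that every active arm has $g_i'>12x$. As $g'$ is independent of $\mathcal H$,
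$$\mathbb P(\mathcal C\cap E^c)\le12x\cdot CKxL^4\le C/L^2.\tag{15}$$

**Step 5 (The arms cannot fill the interval).** Work on $G\cap V\cap E$, and let $r_i$ be the number of plays of arm $i$ in $I$. Every light arm has $r_i\wedge m_i\le Q_i$, so every inactive arm has $r_i\le Q_i$.

For an active arm with $r_i\ge1$, apply (4) with $v=1-3x$ at its last play $t\in I$. By (P1), $\Lambda_t(i)\ge\frac34g_i'(r_i-1)$. Also $N_t(i)\le N_b(i)+r_i-1$ and $3x<g_i'/4$. Hence
$$\tfrac12g_i'(r_i-1)\le3xN_b(i)+10\sqrt{LN_b(i)}+10\sqrt{Lr_i}.$$
Solving for $r_i$ and using $\sum_ir_i=n$, we obtain $n\le S$, where
$$S=\sum_{i\text{ light}}Q_i+C\sum_i\mathbf 1\{g_i'>12x\}\left[\frac{xN_b(i)+\sqrt{LN_b(i)}}{g_i'}+\mathbf 1\{i\text{ active}\}\frac L{(g_i')^2}\right].$$

We have $\int_{12x}^1dy/y\le L$ and $\int_{12x}^1dy/y^2\le1/x$. Using the independence of $g'$ and $\mathcal H$, together with (9), (14) and then (6),
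$$\mathbb E[\mathbf 1_{\mathcal C}S]\le\frac{Cn}L+CL\Big(xh+\sqrt{Lh}+KL^{5/2}\Big)+CKL^5\le\frac{Cn}L.$$
By Markov's inequality, $\mathbb P(\mathcal C\cap G\cap V\cap E)\le C/L$. Step 1, (11), (15) and Lemma 1 now give (7). ∎

## 8. Discussion

We have shown that $1/4$ is the exact exponent of $K$ for tuned DS-TS with uniformly redrawn means, and that two deterministic scores on the same statistics have smaller exponents. The difference lies in inequality (13). A small fall of the level changes a Gaussian sampling probability only by a constant factor. The same fall can bring a padded arm into play immediately.

The results have several limitations. First, they are asymptotic and the constants are large, so they do not contradict experiments with $K\le30$. Second, the lower bound uses the random positions of the breakpoints in Step 3, and does not cover caps below $1/(12\sqrt2)$. Third, for values of $B$ beyond the range of Corollary 2, we obtain the matching lower bound only when $D\le\ell/4$. Up to a logarithmic factor, this is the range of discount factors in which the bound of Qi, Wang and Zhu (2023) is non-vacuous. Finally, Lemma 5 uses the small variance of arms with mean near $1$, and we have not shown that $1/6$ is tight for DS-UCB. The exponents for other distributions of the means, and for Beta priors, remain open.

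## Appendix A. Facts and Lemmas

**Fact 1 (Gaussian tails).** For $z\ge0$,
$$\frac{e^{-z^2/2}}{\sqrt{2\pi}\,(1+z)}\le\bar\Phi(z)\le e^{-z^2/2}.$$
For all real $z$, $|(\log\bar\Phi)'(z)|\le1+(z\vee0)$.

**Fact 2 (Uniform gaps).** For the gaps $\Delta_i$ of $K\ge2$ independent uniform means and any measurable $f\ge0$,
$$\mathbb E\sum_{i:\Delta_i>0}f(\Delta_i)\le K\int_0^1f(y)\,dy.$$
Indeed, given the best arm and its mean $u$, the other $K-1$ gaps are uniform on $[0,u]$, and $\mathbb E[1/u]=K/(K-1)$.

The next lemma is a maximal version of the self-normalized inequality of Garivier and Moulines (2011), proved by their peeling method.

**Lemma 8.** *Fix the environment, a block $J$ and an arm $i$, and let*
$$\zeta=\max_{t\in J}\frac{|F_t(i)-\Lambda_t(i)|}{\sqrt{N_t(i)\vee1}}.$$
*Then $\mathbb P(\zeta\ge z)\le CLe^{-z^2}$ for all $z>0$.*

*Proof.* Let $t_1=\max J$. For $t\le t_1$ put
$$M_t=\gamma^{t_1-t}(F_t(i)-\Lambda_t(i)),\qquad U_t=\sum_{s<t}w_{s,t_1}(i)^2.$$
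By Hoeffding's lemma, $\exp(\lambda M_t-\lambda^2U_t/8)$ is a supermartingale for every real $\lambda$. Ville's inequality gives
$$\mathbb P(\exists t:|M_t|\ge a,\ U_t\le v)\le2e^{-2a^2/v}.$$
For $t\in J$, the number $v_t=\gamma^{2(t_1-t)}(N_t(i)\vee1)$ is at least $U_t$ and lies in $(1/2,T]$ by (P1). Hence $v_t\in(v/2,v]$ for one of at most $CL$ powers of two $v$. If $\zeta\ge z$, then $|M_t|\ge z\sqrt{v/2}$ and $U_t\le v$ for some $t$ and some such $v$. For each $v$ this has probability at most $2e^{-z^2}$. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

By Lemma 8, Fact 1 and a union bound, (1) fails with probability at most $T^2(CLT^{-9}+2T^{-8})$.

For $\xi\sim\mathrm{Bernoulli}(g)$ and $\lambda,w\in[0,1]$, we have $\mathbb Ee^{\lambda w\xi}\le e^{(\lambda+\lambda^2)wg}$. Take $\lambda=1/m$ and apply this successively over $s$. Markov's inequality shows that (2) fails with probability at most $T^{-8}$ for each of at most $T^4$ choices of $(i,a,t,m)$.

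The first sum in (3) is a martingale sum with deterministic weights whose squares add up to at most $\bar N_t$. Given $\mathcal F_{t-1}$, the second is a centered Gaussian with variance at most $\bar N_t$. By the Azuma–Hoeffding inequality and Fact 1, each exceeds $4\sqrt{L\bar N_t}$ in absolute value with probability at most $2T^{-8}$. The total failure probability is at most $T^{-3}$. ∎

### B.2 Proof of Lemma 2

For $\epsilon>1$ the claims are trivial, so let $\epsilon\le1$. Fix an arm with $\rho_i>0$, and let $t$ be the last round counted in $\rho_i$. Put $N=N_t(i)$ and $\Sigma=\sum_{s<t}w_{s,t}(i)(u-\mu_s(i))$. By (P1), (P2) and (4),
$$\max\{\Delta_iN,\ \tfrac34\rho_i\}-2\ \le\ \Sigma\ \le\ \epsilon N+2\sqrt{A(N\vee1)}.$$

If $\Delta_i\ge2\epsilon$, this gives $N\le CA/\Delta_i^2$ and then $\rho_i\le CA/\Delta_i$.

Otherwise, $2\sqrt{A(N\vee1)}\le\epsilon(N+1)+A/\epsilon$ gives $\rho_i\le C\epsilon N+CA/\epsilon$. Here $N$ is at most $N_{\min J}(i)$ plus the number of plays of $i$ in $J$. Summed over arms, these quantities are at most $2H$. ∎

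### B.3 Proof of Lemma 3

By (P2),
$$N_t(j)\,(v-\hat\mu_t(j))\le1+|F_t(j)-\Lambda_t(j)|\qquad(t\in J).\tag{16}$$
On $G$, it follows that $\theta_t(j)\ge v-\delta$ whenever $N_t(j)\ge N_0:=64L/\delta^2$.

For the other rounds we use the comparison of Agrawal and Goyal (2013). Given $\mathcal F_{t-1}$, let $p_t$ be the probability that $\theta_t(j)\ge v-\delta$. Let $q_t$ be the probability that all other scores are below $v-\delta$. The level is below $v-\delta$ with conditional probability at most $q_t\le\mathbb P(i_t=j\mid\mathcal F_{t-1})/p_t$. By (P1), the expected number of such rounds is therefore at most
$$1+\mathbb E\sum_{t\in J}\frac{\mathbf 1\{i_t=j,\ N_t(j)<N_0\}}{p_t}\le1+CN_0\,\mathbb E\max_{t\in J}\frac1{p_t}.$$

If $N_t(j)\le288$, then $\tau_t(j)\ge1/17$ and $p_t\ge\bar\Phi(17)$. Otherwise $\tau_t(j)=N_t(j)^{-1/2}$, and (16) gives $p_t\ge\bar\Phi(\zeta+1)$, with $\zeta$ as in Lemma 8 for arm $j$. By Fact 1, $\max_t1/p_t\le Ce^{3\zeta^2/4}$. By Lemma 8, this has expectation at most $CL$. ∎

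### B.4 Proof of Lemma 4

Drop $t$ and $j$ from the notation. By (P2), $\Lambda\le gN+1$.

For DS-UCB, $\theta\ge1$ if $N<1$. If $N\ge1$, (1) gives $F\le gN+4\sqrt{LN}$, so $\theta\ge1-g+\sqrt{L/N}$. Both claims follow.

For DS-MUL, $1-\theta\le e^{-L}=1/T$ if $F\le L^4$. If $F>L^4$, apply (2) with $a=1$ and $m=\lceil\sqrt F\rceil$ to get $\Lambda\ge F-17L\sqrt F$. Then
$$gN\ge F\big(1-18L/\sqrt F\big)\ge Fe^{-36L/\sqrt F}\ge Fe^{-L^3/\sqrt F},$$
which says that $\theta\ge1-g$. ∎

### B.5 Proof of Lemma 5

The interval $[b-2D,b)$ lies in the old phase. By Lemma 4, applied to the old best arm, the level is at least $1-g_*$ on $[b-D,b]$.

Fix a round $t>b$ in the new phase and an arm $j$, to be chosen below. If $j$ was played in $[b-D,b)$, let $s$ be the last such round and put
$$F^\circ=\gamma^{t-s}F_s(j),\qquad N^\circ=\gamma^{t-s}N_s(j).$$
Since $j$ won round $s$, we have $\theta_s(j)\ge1-g_*$. If $j$ was not played in $[b-D,b)$, put $F^\circ=N^\circ=0$.

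In either case, the rounds before $b$ contribute at most $F^\circ+1$ to $F_t(j)$. Applying (2) with $a=b$ and $m=1$ gives
$$N_t(j)\ge N^\circ,\qquad F_t(j)\le F^\circ+2g_j'N_t(j)+9L.\tag{17}$$

**DS-UCB.** Let $y=\epsilon/12\le1$, and choose $j$ with $g_j\le\sqrt y$ and $g_j'\le y$. If $N_t(j)\le L/y$, Lemma 4 with $g=\sqrt y$ gives $\theta_t(j)\ge1$.

Suppose that $N_t(j)>L/y$. We have $F^\circ\le yN^\circ+5\sqrt{LN^\circ}$. This is trivial if $N^\circ=0$. Otherwise it follows from $\theta_s(j)\ge1-y$, since the inequality is preserved when both statistics are multiplied by a factor in $(0,1]$. By (17),
$$\theta_t(j)\ge1-3y-9L/N_t(j)\ge1-12y.$$

**DS-MUL.** Let $j$ be the new best arm and drop it from the notation. With $\phi(F)=Fe^{-L^3/\sqrt F}$, we have $1-\theta_t=\phi(F_t)/N_t$ when $F_t>0$. If $F_t\le L^4$, then $1-\theta_t\le1/T\le g_*$. So assume $F_t>L^4$.

If $F^\circ<(1-1/L)F_t$, then (17) gives $2g_j'N_t\ge F_t/L-9L\ge F_t/(2L)$. Hence $1-\theta_t\le F_t/N_t\le4Lg_j'$.

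Suppose instead that $F^\circ\ge(1-1/L)F_t$. The function $\phi$ is increasing, and for $F\ge L^4/2$,
$$F\phi'(F)/\phi(F)=1+L^3/(2\sqrt F)\le L.$$
Thus $\phi(F_t)\le(1-1/L)^{-L}\phi(F^\circ)\le4\phi(F^\circ)$. Since $F^\circ/N^\circ=\hat g_s$ and $F^\circ\le F_s$,
$$1-\theta_t\le4\phi(F^\circ)/N^\circ\le4(1-\theta_s)\le4g_*.\qquad∎$$

### B.6 Proof of Lemma 6

Let $d=D\vee K\le\ell/4$. Given the breakpoints, choose at least $T/(6d)$ disjoint windows of $3d$ rounds, each inside one phase. It suffices to show that each has expected regret at least $c\min\{K,dK^{-1/4}\}$.

Fix a window, and call an arm *good* if its loss is below $K^{-1/4}$. Since $K\ge L^{10}$ is large, Chebyshev's inequality shows that the following hold together with probability at least $1/2$:

- the best loss is at most $K^{-1/4}/2$;
- at most $2K^{3/4}$ arms are good;
- at most $K/4$ arms have loss below $1/8$.

Condition on such an environment. Playing at least $K/2$ distinct arms in the window costs at least $K/64$. If this has probability at least $1/2$, we are done. Otherwise, for each round $t$ in the last third of the window, with probability at least $1/2$ at least $K/2$ arms are still unplayed in the window. Consider a history for which this is the case.

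The unplayed arms have $N_t(i)\le T\gamma^{2d}\le\gamma^d$. Arms already played in the last third have $N_t(i)\ge\gamma^d$. Put
$$\tau=\min\{\gamma^{-d/2},\tau_{\max}\}\ge1/17,\qquad z=\sqrt{1.8\log K}.$$
Arms of the first kind have $\tau_t(i)\ge\tau$, so by Fact 1 each of their scores exceeds $\tau z$ with probability at least $\bar\Phi(z)\ge K^{-0.95}$. Arms of the second kind have $\tau_t(i)\le\tau$, so each of their scores exceeds $\tau z$ with probability at most $\bar\Phi(z-17)\le K^{-0.85}$. Hence round $t$ is won by a good arm already played in the last third with conditional probability at most
$$\exp(-K^{0.05}/2)+2K^{-0.1}\le1/2.$$

In expectation, at least $d/4$ rounds of the last third are therefore not won by such an arm. At most $2K^{3/4}\le d/8$ of these are the first play of a good arm in that third. Each of the others costs at least $K^{-1/4}/2$, which gives expected regret at least $dK^{-1/4}/16$. ∎
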